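# On the number of inputs of a conical behavior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies how the non-negative rank of a Hankel data matrix grows with its depth $L$, for positive systems whose inputs need not be measured. We prove that, for informative data, it equals $\mu L$ up to an error bounded by the state dimension. For the ordinary rank, the corresponding slope is an integer, the number of inputs of the behavior. The slope $\mu$ need not even be rational. In an explicit family with two inputs, two outputs, and five states, it traces a devil's staircase through the whole interval $[1,11/10]$. It follows that every real number $\mu\ge 10$ occurs. For systems with integer coefficients, $\mu$ can be approximated to any accuracy, but it can be transcendental, and whether it is an integer is undecidable.

## I. Introduction

Behavioral systems theory reads the complexity of a model from the data it explains [1]. For a sufficiently rich trajectory $w_d$ of a linear, time-invariant (LTI) system, the Hankel matrix $H_L(w_d)$ has rank $mL+n$ for large $L$, where $m$ is the number of inputs and $n$ is the order [2], [3]. The law survives when some variables are not measured, because eliminating them leaves another LTI behavior, with its own integers $m$ and $n$.

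Padoan, Dörfler, and Lygeros [4] carry this point of view over to conical behaviors. Their characterization of data-driven representations of positive systems involves the condition $\operatorname{rank}_+H_L(w_d)=mL+n$, in which the non-negative rank replaces the rank. The inputs are part of the measured trajectory in their setting.

This paper asks what the slope of $\operatorname{rank}_+H_L(w_d)$ counts when the inputs are not measured. In other words, *how many inputs does a conical behavior have?* The answer is a well-defined real number. It can be irrational because the most economical non-negative description of a time-invariant system can be aperiodic.

**Contributions**: (i) We define the *input rate* $\mu$ of a positive system with $n$ states and prove that informative data satisfy $\mu L\le \operatorname{rank}_+H_L(w_d)\le\mu L+n$ at every depth. (ii) We determine the input rate of an explicit family with two inputs and two outputs, the smallest size at which a non-integer rate is possible, and show that it fills an interval. (iii) We realize average costs of piecewise affine systems as input rates, up to an integer, which yields transcendence and undecidability results.

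**Related work**: Non-negative factorizations of Hankel matrices are a classical tool for studying the number of *states* of a positive realization [5], [6]; see [7] for the complexity of that problem. Time-invariant factorizations are the subject of convolutive non-negative matrix factorization [8]. Factorization ranks of finite band matrices are studied in [9], and a different asymptotic non-negative rank, based on Kronecker powers, in [10]. We are not aware of earlier results on the rate considered here, beyond the case of measured inputs in [4].

The closest work in technique is that of Shitov, who encodes polynomial equations in the factorizations of one finite matrix [11], [12]. Theorem 3 uses his gadget. It also needs an encoding that is time-invariant and remains valid when the number of spare factors is proportional to the horizon. The staircase in Theorem 2 resembles that of contracted rotations [13] and uses the standard ordering properties of mechanical words [14]. The main work there is a lower bound against all non-negative factorizations.

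**Paper organization**: Section II defines the input rate and gives its elementary properties. Section III states the main results. Section IV works through an example, and Section V concludes. Proofs are in the appendix.

**Notation**: The shift is $(\sigma w)(t)=w(t+1)$, and $z$ denotes the unit delay. The convex conical hull of a set, or of the columns of a matrix, is denoted by $\operatorname{cvxcone}$. For $S\subseteq\mathbb R_+^k$, $\operatorname{rank}_+S$ is the least number of vectors of $\mathbb R_+^k$ whose convex conical hull contains $S$. Applied to the columns of a matrix, this is the usual non-negative rank, that is, the least number of non-negative rank-one *terms* that sum to the matrix [15]. The matrix $H_L(w)$ has columns $(w(t),\dots,w(t+L-1))$, $t\ge0$.

## II. Conical behaviors with unmeasured inputs

### A. Positive systems and their input rate

Consider the positive system
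$$\sigma x=Ax+Bu,\qquad w=Cx+Du, \tag{1}$$
where $A,B,C,D$ are non-negative, $x(t)\in\mathbb R_+^n$, $u(t)\in\mathbb R_+^m$, and $w(t)\in\mathbb R_+^q$. Its behavior $\mathcal B$ is the set of all $w$ generated by non-negative inputs and initial states. It is a shift-invariant convex cone, and
$$\mathcal B|_{[0,L-1]}=\operatorname{cvxcone}\,[\,\mathsf O_L\ \ \mathsf T_L\,].$$
Here $\mathsf O_L$ is the observability matrix and $\mathsf T_L$ is the lower triangular block Toeplitz matrix formed from the first $L$ coefficients of $G(z)=D+\sum_{k\ge1}CA^{k-1}Bz^k$.

**Definition 1.** The *input rate* of (1) is
$$\mu=\lim_{L\to\infty}\frac1L\operatorname{rank}_+\mathcal B|_{[0,L-1]}.$$

The limit exists by Lemma 1 below, and it depends only on $\mathcal B$.

### B. Examples

*1) Measured inputs.* If $w=(u,y)$, as in [4], then $\mathsf T_L$ has full column rank $mL$, and $\mu=m$.

*2) Cascades.* If $G=G'G''$, where both factors have non-negative coefficients and $G''$ has $k$ rows, then $\mu\le k$.

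*3) Time-varying cascades.* Start (1) at rest and regard each output sample as a linear form in the input samples. A *message* is a non-zero linear form with non-negative coefficients, and its *date* is the latest time that occurs in it. Then $\operatorname{rank}_+\mathsf T_L$ is the least number of messages of which all outputs up to time $L-1$ are non-negative combinations. Since no cancellation is possible, the output at time $t$ uses only messages dated at most $t$. Thus $\mu$ is the least number of scalars per step that a causal positive encoder must pass to a causal positive decoder in order to implement the system over long horizons.

### C. Properties

**Lemma 1** (Existence). The input rate exists and, for all $L\ge1$,
$$\mu L-n\le\operatorname{rank}_+\mathsf T_L\le\mu L .$$

The non-negative rank of a rational matrix is computable [15]. Hence, for rational coefficients, Lemma 1 gives $\mu$ to any prescribed accuracy.

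**Lemma 2** (Bounds and sums). The input rate satisfies $\operatorname{rank}G(z)\le\mu\le\min\{m,q\}$, and it is additive under direct sums of systems.

In particular, no input rate lies in $(0,1)$, and a system with one input or one output has rate $0$ or $1$.

## III. From time series to real numbers of inputs

### A. The non-negative rank of Hankel matrices

A trajectory $w_d\in\mathcal B$ is *informative* if, for every $L$, the closure of $\operatorname{cvxcone}H_L(w_d)$ contains the columns of $\mathsf T_L$.

**Theorem 1** (Rank law). Every system (1) has informative trajectories. Each of them satisfies
$$\mu L\le\operatorname{rank}_+H_L(w_d)\le\mu L+n\qquad\text{for all }L\ge1 .$$
For each $L$, the same bounds hold for every sufficiently long initial segment of $w_d$.

### B. A continuum of input rates

Let $\lambda=1/5$ and $\theta\in[0,1/2]$. Consider the system with inputs $u=(e,f)$ and outputs $w=(v,y)$ defined by
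$$
\begin{aligned}
\xi_t&=e_t+2f_t-f_{t-1}+2f_{t-2}, &\qquad v_t&=\xi_t+\xi_{t-1},\\
h_t&=\lambda h_{t-1}+v_t, & y_t&=h_t-\theta\xi_t .
\end{aligned}\tag{2}
$$
Both outputs are filtered versions of $\xi$, so $G(z)$ has rank one. Although $\xi$ can be negative, we have
$$
\begin{aligned}
v_t&=e_t+e_{t-1}+2f_t+f_{t-1}+f_{t-2}+2f_{t-3},\\
y_t&=\lambda h_{t-1}+(1-\theta)(e_t+2f_t)+e_{t-1}+(1+\theta)f_{t-1}+(1-2\theta)f_{t-2}+2f_{t-3}.
\end{aligned}\tag{3}
$$
Hence (2) is a stable positive system with the five states $e_{t-1},f_{t-1},f_{t-2},f_{t-3},h_{t-1}$. Denote its input rate by $\mu_\theta$.

To describe $\mu_\theta$, define four increasing contractions of $[0,2]$:
$$\phi_0^{+}(a)=\phi_0^-(a)=\lambda a,\qquad \phi_1^+(a)=\frac{1+\lambda a}{2},\qquad \phi_1^-(a)=1+2\lambda a .$$
They determine unique maps $F^+,F^-$ from infinite binary words to $[0,2]$ such that
$$F^\pm(b_0b_1b_2\cdots)=\phi^\pm_{b_0}\big(F^\mp(b_1b_2\cdots)\big). \tag{4}$$
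For $\alpha\in(0,1)$, let $\omega$ be the word with letters $\omega_j=\lfloor\alpha(j+1)\rfloor-\lfloor\alpha j\rfloor$, $j\ge0$, and put $\theta(\alpha)=F^+(\omega)$.

**Theorem 2** (Devil's staircase). Let $0<\alpha\le1/10$ and $\theta=\theta(\alpha)$. Then system (2) satisfies
$$(1+\alpha)L-3\le\operatorname{rank}_+\mathsf T_L\le(1+\alpha)L\qquad\text{for all }L\ge1,$$
so that $\mu_\theta=1+\alpha$. The function $\theta\mapsto\mu_\theta$ maps $[0,\theta(1/10)]$ onto $[1,11/10]$. On this interval it is continuous, non-decreasing, and locally constant outside a closed set of measure zero.

Taking direct sums and applying Lemma 2 gives the following.

**Corollary 1.** For each integer $k\ge1$, every number in $[k,11k/10]$ is the input rate of a stable positive system with $2k$ inputs, $2k$ outputs, and $5k$ states. In particular, every real number $\mu\ge10$ is an input rate.

A periodic encoder sends a rational number of messages per step. For irrational $\alpha$, every periodic implementation of the time-invariant system (2) is therefore strictly suboptimal.

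### C. On systems with integer coefficients

Theorem 2 uses a real parameter. We now show that irrational rates occur even with integer coefficients and a finite impulse response.

Let $\Gamma_0\subseteq\Gamma\subseteq[0,1]^d\times[0,1]^d$ be non-empty finite unions of rational polytopes. A *path* of length $k$ is a sequence $x_0,\dots,x_k$ whose steps $(x_{t-1},x_t)$ lie in $\Gamma$. Its *cost* is the number of steps outside $\Gamma_0$. Let $c(k)$ be the least cost of a path of length $k$.

**Theorem 3** (Average costs as input rates). From $\Gamma_0$ and $\Gamma$ one can compute an integer $N$ and a matrix $G(z)=G_0+G_1z+G_2z^2$ with non-negative integer coefficients that have the following property. If $\alpha\in[0,1]$ and $|c(k)-\alpha k|\le1$ for all $k$, then $G$ has input rate $N+\alpha$.

**Corollary 2.** Consider systems (1) with non-negative integer matrices.

(i) One such system has the transcendental input rate $N+\log_32$, where $N$ is an integer.

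(ii) It is undecidable whether the input rate is an integer.

Table I compares the two slopes.

| | Ordinary rank | Non-negative rank |
|---|---|---|
| Measured inputs | $m$ | $m$ |
| One input or one output | $0$ or $1$ | $0$ or $1$ |
| Two inputs and two outputs | $0$, $1$, or $2$ | includes all of $[1,11/10]$ |
| Integer coefficients | a computable integer | can be transcendental; integrality undecidable |

*Table I: Slope in $L$ of the rank and of the non-negative rank of $H_L(w_d)$, for informative data.*

## IV. A system with 11/10 inputs

Take $\alpha=1/10$. The word $\omega$ repeats nine zeros followed by a one. Equation (4) gives $\theta=\lambda^9(1+2\lambda\theta)$, that is,
$$\theta=\frac{5}{5^{10}-2}.$$
At depth $L=1000$, informative data from (2) have rank at most $1005$ and non-negative rank between $1100$ and $1105$. A time-invariant positive cascade needs two channels, hence $2000$ messages.

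An optimal encoder uses the messages
$$
\begin{aligned}
v_t'&=2\xi_t+\xi_{t-1}=2e_t+e_{t-1}+4f_t+3f_{t-2}+2f_{t-3},\\
v_t''&=\xi_t+2\xi_{t-1}=e_t+2e_{t-1}+2f_t+3f_{t-1}+4f_{t-3},
\end{aligned}\tag{5}
$$
whose sum is $3v_t$. It sends $v_t$ nine times out of ten, and the pair $v_t',v_t''$ the tenth time.

The decoder has to form the term $-\theta\xi_t$ of $y_t$. If a pair was sent at time $\tau$, it can write
$$\xi_t=v_t-v_{t-1}+\dots\pm\xi_\tau,\qquad \xi_\tau=v'_\tau-v_\tau,\qquad -\xi_\tau=v''_\tau-2v_\tau .$$
The negative coefficients must be absorbed by the weights in $h_t=\sum_j\lambda^jv_{t-j}$. These weights decay, so pairs must be sent regularly. They never vanish, so every earlier pair still helps, and this unbounded memory allows irrational rates. The example concerns exact ranks, and we make no claim about noisy data.

## V. Conclusion

The linear growth law for Hankel matrices extends to the non-negative rank for every positive system, provided the number of inputs is allowed to be real. Two inputs and two outputs already produce a continuum of values, and integer coefficients produce transcendental ones.

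The set of all input rates contains $[1,11/10]\cup[10,\infty)$ and avoids $(0,1)$. We have not determined whether it equals $\{0\}\cup[1,\infty)$. For this it would suffice to realize every number in $(11/10,2)$.

## Appendix

### Proof of Lemma 1

Write $r_L=\operatorname{rank}_+\mathsf T_L$. We have
$$\mathsf T_{L+L'}=\begin{bmatrix}\mathsf T_L&0\\ X&\mathsf T_{L'}\end{bmatrix},\qquad X=\mathsf O_{L'}\,[\,A^{L-1}B\ \cdots\ B\,].$$
Because of the zero block, no term meets both diagonal blocks. Also $\operatorname{rank}_+X\le n$. Hence
$$r_L+r_{L'}\le r_{L+L'}\le r_L+r_{L'}+n .$$
By Fekete's lemma, $r_L/L$ converges to $\sup_L r_L/L=\inf_L(r_L+n)/L$. The limit is $\mu$, since
$$r_L\le\operatorname{rank}_+\mathcal B|_{[0,L-1]}\le r_L+n. \tag{6}$$
∎

### Proof of Lemma 2

The size of $\mathsf T_L$ gives the upper bound. Over the ring of formal power series, $G$ has a Smith form with non-zero diagonal entries $z^{k_1},\dots,z^{k_g}$, where $g=\operatorname{rank}G$. Thus $\operatorname{rank}\mathsf T_L=gL-\sum_i k_i$ for large $L$, which gives the lower bound. Finally, the non-negative rank is additive on block diagonal matrices. ∎

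### Proof of Theorem 1

Start at rest and apply one pulse at each time $i^2$, $i\ge1$, cycling through the input channels. Choose its amplitude $K_i>0$ so large that the response to the earlier pulses is at most $K_i/i$ on $[0,i^2+i]$. For $0\le k<L\le i$, the window of length $L$ starting at $i^2-k$, divided by $K_i$, is entrywise within $1/i$ of the column of $\mathsf T_L$ for that channel and time $k$. The trajectory is therefore informative.

Now let $w_d$ be any informative trajectory and put $\rho_L=\operatorname{rank}_+H_L(w_d)$. Lemma 1 and (6) give $\rho_L\le\mu L+n$. Finitely generated cones are closed, so $\rho_L\ge r_L$. Splitting the rows of $H_{kL}(w_d)$ into $k$ groups gives
$$k\rho_L\ge\rho_{kL}\ge r_{kL}\ge\mu kL-n .$$
Letting $k\to\infty$ yields $\rho_L\ge\mu L$.

For the last claim, assume $\rho_L\ge1$. Consider the tuples of $\rho_L-1$ probability vectors whose cone contains the first $k$ columns of $H_L(w_d)$. They form a compact set, because the coefficients representing a given column have a fixed sum. These sets decrease with $k$ and have empty intersection, so one of them is empty. ∎

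### Proof of Theorem 2

We use the language of messages from Section II-B. All signals are linear forms in $e_t,f_t$, $0\le t<L$, and vanish at negative times. The coefficient of a variable $x$ in a form $g$ is written $g[x]$. Given a family of messages, $W_t$ denotes the convex cone generated by those dated at most $t$.

Let $K=\lceil1/\alpha\rceil$. The maps $\phi_0^\pm$ take values in $[0,2/5]$, and the maps $\phi_1^\pm$ in $[1/2,2]$. Hence $F^\pm$ are strictly increasing for the lexicographic order. The first non-zero letter of $\omega$ is $\omega_{K-1}$, so
$$\lambda^K<\tfrac12\lambda^{K-1}\le\theta\le2\lambda^{K-1}<\tfrac12. \tag{7}$$
For a sign $\epsilon$, put $R_t^\epsilon(a)=h_t-\epsilon a\xi_t$. Then $y_t=R_t^+(\theta)$, and for all real $a,a'$,
$$R_t^\epsilon(a')=\lambda R_{t-1}^{-\epsilon}(a)+(1-\epsilon a')\xi_t+(1-\epsilon\lambda a)\xi_{t-1}. \tag{8}$$

**Step 1: The upper bound.** For $t\in\mathbb Z$, let $b_t=\lfloor\alpha(t+1)\rfloor-\lfloor\alpha t\rfloor$. At each time $0\le t<L$, send $v_t$ if $b_t=0$, and send the two messages (5) if $b_t=1$. This makes $L+\lfloor\alpha L\rfloor$ messages, and $v_t,h_t\in W_t$.

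Take $a\in[0,2]$ and $a'=\phi^\epsilon_{b_t}(a)$. The last two summands of (8) add up to

- $(1-\epsilon\lambda a)v_t$ if $b_t=0$;
- $\tfrac12(1-\lambda a)v_t''$ if $b_t=1$ and $\epsilon=+$;
- $(1+\lambda a)v_t'$ if $b_t=1$ and $\epsilon=-$.

In each case the sum lies in $W_t$. Let $\beta^t=b_tb_{t-1}b_{t-2}\cdots$. Induction from $R^\epsilon_{-1}=0$ gives $R_t^\epsilon(F^\epsilon(\beta^t))\in W_t$.

The first $k$ letters of $\beta^t$ sum to at least $\lfloor\alpha k\rfloor$, which is the corresponding sum for $\omega$. Thus $\beta^t\ge\omega$ lexicographically, and $F^+(\beta^t)\ge\theta$. The form $y_t$ is then a convex combination of $h_t$ and $R_t^+(F^+(\beta^t))$, so it lies in $W_t$.

**Step 2: Times that follow this pattern.** For the lower bound, take any $r$ messages that generate all outputs. Fix an expansion of each output. An output *uses* the messages that have positive coefficient in its expansion. Every variable of a used message occurs in the output. For convenience, add two unused messages, dated $0$ and $L-1$.

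Call a time $t$ *clean* if exactly one message is dated $t$ and it is a multiple of $v_t$. Call $t$ *split* if exactly two messages are dated $t$ and both lie in $\operatorname{cvxcone}\{v_t',v_t''\}$. From now on, put $b_t=0$ at clean times and $b_t=1$ at split times.

*Claim A. An interval of $k$ times in $[2,L-1]$, each clean or split, contains more than $\alpha k-1$ split times.*

For $t\ge1$, let $a_t^\epsilon=\sup\{a:R^\epsilon_t(a)\in W_t\}$. Since $h_t,y_t\in W_t$, we have $a_t^\epsilon\ge0$ and $a_t^+\ge\theta$. The coefficients $R_t^+(a)[e_t]=1-a$ and $R_t^-(a)[f_{t-1}]=1+2\lambda-a$ show that $a_t^\epsilon\le2$.

Let $t\ge2$ be clean or split, and suppose $R_t^\epsilon(a')\in W_t$. Then
$$R_t^\epsilon(a')=g+c_0\xi_t+c_1\xi_{t-1},\qquad g\in W_{t-1},$$
where $c_0=c_1$ if $t$ is clean, and $c_1\le2c_0$, $c_0\le2c_1$ if $t$ is split. The coefficient of $e_t$ gives $c_0=1-\epsilon a'$. Define $a$ by $c_1=1-\epsilon\lambda a$. By (8), $g=\lambda R_{t-1}^{-\epsilon}(a)$, so $a\le a_{t-1}^{-\epsilon}$. The relations between $c_0$ and $c_1$ now give
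$$a_t^\epsilon\le\phi^\epsilon_{b_t}\big(a_{t-1}^{-\epsilon}\big). \tag{9}$$

Let $s$ be the last time of the interval, and compare $b_sb_{s-1}\cdots b_{s-k+1}$ with $\omega$. If it is a prefix of $\omega$, it has $\lfloor\alpha k\rfloor>\alpha k-1$ ones. Otherwise, let $j$ be the first index with $b_{s-j}\ne\omega_j$.

If $b_{s-j}=0$, then $a^\pm_{s-j}\le2/5<F^\pm(\omega_j\omega_{j+1}\cdots)$. Iterating (9) gives $a_s^+<F^+(\omega)=\theta$, a contradiction. So $b_{s-j}=1$, and the last $j+1$ times contain $\lfloor\alpha(j+1)\rfloor+1>\alpha(j+1)$ split times. Removing these times and applying induction on $k$ proves Claim A.

**Step 3: Times far from surplus messages are clean.** Call a message *local* if some $v_t$ uses it. Since $e_t$ occurs in $v_t$, at least one local message is dated $t$. Call $t$ *simple* if there is exactly one, and denote it by $g_t$. In that case $g_t$ alone supplies $e_t$ and $f_t$ to $v_t$, so
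$$g_t[f_t]=2g_t[e_t]>0. \tag{10}$$

*Claim B. If $t-3,t-2,t-1$ are simple, then no $v_s$ with $s\ge t$ uses a message dated before $t$. If $t$ is simple as well, then $g_t$ is a multiple of $v_t$.*

By (3), $v_s$ involves only $e_{s-1},e_s$ and $f_{s-3},\dots,f_s$. This excludes messages dated before $t-3$. By (10), it also excludes $g_{t-3}$ and $g_{t-2}$. It excludes $g_{t-1}$ provided that $g_{t-1}[e_{t-2}]>0$. If that coefficient vanished, $g_{t-2}$ alone would supply the coefficient $1$ of $e_{t-2}$ in $v_{t-1}$. By (10), it would contribute $2$ to $v_{t-1}[f_{t-2}]=1$, which is impossible. This proves Claim B.

List the times $\tau_1\le\dots\le\tau_k$, where each $t$ appears once less than the number of messages dated $t$. Then
$$\tau_1=0,\qquad\tau_k=L-1,\qquad k=r+2-L .$$
By Claim B, every time in $[\tau_i+4,\tau_{i+1}-1]$ is clean. By Claim A, there are fewer than $1/\alpha$ such times, so
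$$\tau_{i+1}-\tau_i\le K+3. \tag{11}$$

**Step 4: Any other use of a surplus message is wasteful.** Call an index $i$ with $1<i<k$ *good* if $\tau_i$ is split and all times strictly between $\tau_i$ and $\tau_{i+1}$ are clean.

*Claim C. If $1<i<k$ and $i$ is not good, then $\tau_{i+1}-\tau_{i-1}\le K+8$.*

By (11), we may assume that both gaps adjacent to $\tau=\tau_i$ are at least $6$. Put $t_0=\tau_{i-1}+3\le\tau-3$. The messages dated before $\tau_{i+1}$ are of three kinds:

- *old* messages, dated at most $t_0$;
- five *middle* messages, dated $\tau,\tau,\tau+1,\tau+2,\tau+3$;
- multiples of $v_t$, at the remaining times, all of which are clean.

By Claim B, $v_\tau,\dots,v_{\tau+3}$ use only middle messages. Let $U$ be the span of these four independent forms.

Call $g$ a *$\xi$-form* if it is a linear combination of the $\xi_t$. The combination can only be $\sum_tg[e_t]\xi_t$. Hence $g$ is a $\xi$-form exactly when
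$$d_j(g):=g[f_j]-2g[e_j]+g[e_{j+1}]-2g[e_{j+2}]$$
vanishes for all $j\ge0$. There are three cases.

*Case 1: all middle messages are local $\xi$-forms.* A middle message used by $v_t$ must equal $c_0\xi_t+c_1\xi_{t-1}$. Its coefficients of $f_{t-1}$ and $f_{t-2}$ are $2c_1-c_0\ge0$ and $2c_0-c_1\ge0$. So it lies in $\operatorname{cvxcone}\{v_t',v_t''\}$ and is dated $t$. It follows that $\tau$ is split and that $\tau+1,\tau+2,\tau+3$ are clean. Then $i$ is good, contrary to assumption.

*Case 2: all middle messages are local, and one is not a $\xi$-form.* Their span has dimension at most five and contains $U$, so its $\xi$-forms are exactly the elements of $U$. For $s<\tau_{i+1}$, let $g$ be the total contribution of the middle messages to $y_s$. We show that $g\in U$.

Being local, the middle messages involve no $e_t$ with $t<\tau-1$ and no $f_t$ with $t<\tau-3$. Hence $d_j(g)=0$ for $j<\tau-3$. For $j\ge\tau-3$, the functional $d_j$ vanishes on every old message. This is clear for messages dated before $j$, and it follows from (10) when the date is $j=t_0$. Since $d_j$ also vanishes on $y_s$ and on every $v_t$, we again get $d_j(g)=0$. So $g$ is a $\xi$-form, and $g\in U$.

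*Case 3: some middle message $g^*$ is not local.* Then $g^*$ is dated $\tau$, and all times in $[\tau-3,\tau+3]$ are simple. By Claim B, the other four middle messages lie in $U$.

We finish Cases 2 and 3 together. Let $u^{(j)}$ be the signed input with $f=0$, with $e_t=0$ for $t<j$, and with $e_t=(-1)^{t-j}$ for $t\ge j$. On this input, $v_j=1$, all other $v_t$ vanish, and
$$y_s=\lambda^{s-j}-(-1)^{s-j}\theta\qquad(s\ge j).$$
For $j\in\{t_0,t_0+1\}$, every old message is non-negative on $u^{(j)}$, and every element of $U$ vanishes on it.

In Case 2, take $j=t_0$. In Case 3, choose $j\in\{t_0,t_0+1\}$ so that $g^*$ is non-negative on $u^{(j)}$. This is possible because $u^{(t_0)}+u^{(t_0+1)}$ is a non-negative input. In both cases, $y_s$ is non-negative on $u^{(j)}$ for every $s<\tau_{i+1}$.

Choose $s\in\{\tau_{i+1}-2,\tau_{i+1}-1\}$ with $s-j$ even. Then $\lambda^{s-j}\ge\theta$, so $s-j\le K-1$ by (7). Therefore
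$$\tau_{i+1}\le j+K+1\le\tau_{i-1}+K+5,$$
which proves Claim C.

**Step 5: The lower bound.** We prove $\tau_j\le j/\alpha$ by induction on $j$. The case $j=1$ is clear. For $j\ge2$, let $i\in[2,j]$ be least such that $i,\dots,j-1$ are all good. Then
$$\tau_j-\tau_i\le(j-i)/\alpha+1 .$$
This is trivial if $i=j$. Otherwise it is Claim A for the interval $[\tau_i+1,\tau_j-1]$, which contains $j-i-1$ split times.

Since $\alpha\le1/10$, we have $K+9\le2/\alpha$. If $i=2$, then (11) gives $\tau_i+1\le K+4\le i/\alpha$. If $i\ge3$, then $i-1$ is not good, and Claim C with the induction hypothesis gives
$$\tau_i+1\le\tau_{i-2}+K+9\le i/\alpha .$$
In both cases $\tau_j\le j/\alpha$.

Taking $j=k$ yields $r+2-L\ge\alpha(L-1)$, so $r\ge(1+\alpha)L-3$.

**Step 6: The staircase.** For $0\le\theta'<\theta$, the form $R_t^+(\theta')$ is a non-negative combination of $R_t^+(\theta)$ and $v_0,\dots,v_t$. Hence $\mu_\theta$ is non-decreasing. Also $\mu_0=1$, since the messages $v_t$ suffice when $\theta=0$. By Steps 1 and 5, the function maps $[0,\theta(1/10)]$ onto $[1,11/10]$. Being monotone and onto, it is continuous.

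The range of $F^+$ is compact. It has measure zero, because for every $k$ it is covered by $2^k$ intervals of length at most $2(2/5)^k$. Every value in $(1,11/10]$ is attained at a point of this range. By monotonicity, $\mu_\theta$ is constant on each subinterval of $[0,\theta(1/10)]$ that avoids it. ∎

### Proof of Theorem 3

We use the following result, which is [11, Corollary 3] after scaling one column.

**Lemma 3** (Shitov). Let $M(x)$ be a non-negative matrix whose entry $(i,j)$ is $x$, and let $\kappa>0$. Append to $M(\kappa)$ four rows and four columns that intersect in
$$\begin{bmatrix}1&1&0&0\\0&1&1&0\\0&0&1&1\\1&0&0&1\end{bmatrix}.$$
Set the four new entries of row $i$ to $1$, the entry of the first new row in column $j$ to $\kappa$, and all other new entries to $0$. The resulting matrix has non-negative rank $4+\min_{0\le x\le\kappa}\operatorname{rank}_+M(x)$.

**Step 1: Equations for one step.** We use a standard mixed-integer description [16]. List the polytopes of $\Gamma_0$, followed by those of $\Gamma$. The variables of time $t$ range in $[0,1]$. They are the coordinates of $x_t$, a selector for each listed polytope, a slack for each defining inequality, a flag $\varphi_t$, and a complement $\bar s$ for each of these variables $s$. The constraints of time $t$ are as follows.

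- $s+\bar s=1$, for the variables of time $t$ and for the coordinates of $x_{t-1}$.
- The selectors sum to $1$, and $b\bar b=0$ for each selector $b$.
- For each integer inequality $g(x_{t-1},x_t)\le0$ with selector $b$ and slack $s$, we impose $g+2Js=J(1-b)$, where $J$ is a positive integer bounding $|g|$ on the cube.
- $\varphi_t$ is the sum of the selectors in the second part of the list.

These constraints can be met exactly when $(x_{t-1},x_t)\in\Gamma$. They can be met with $\varphi_t=0$ exactly when $(x_{t-1},x_t)\in\Gamma_0$. Using complements, write each linear constraint as $\sum_sa_s(1-s)=c$, with non-negative integers $a_s,c$. The remaining constraints have the form $ss'=0$.

**Step 2: A matrix with interval entries.** We construct a matrix
$$\begin{bmatrix}I&Q\\P&M\end{bmatrix}.$$
The identity block has two indices $s^\circ,s^\bullet$, called *anchors*, for each variable $s$. There is a further column $[s]$ for each variable, and a further row $\rho$ and column $[\rho]$ for each constraint $\rho$. There is also a row $\chi_t$ for each time $t$. The symbol $*$ denotes an entry free to range in $[0,1]$.

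- Column $[s]$ of $Q$ has $*$ at $s^\circ$ and $1$ at $s^\bullet$.
- Let $\rho$ be $\sum a_s(1-s)=c$. For each of its variables $s$, row $\rho$ of $P$ has $1$ at $s^\circ$ and $*$ at $s^\bullet$, column $[\rho]$ of $Q$ has $a_s$ at $s^\bullet$, and $M_{\rho,[s]}=1$. Also $M_{\rho,[\rho]}=c$.
- Let $\rho$ be $ss'=0$. At $s^\circ$ and $s'^\circ$, row $\rho$ of $P$ has $*$ and column $[\rho]$ of $Q$ has $1$. Also $M_{\rho,[s]}=M_{\rho,[s']}=0$ and $M_{\rho,[\rho]}=1$.
- Row $\chi_t$ of $P$ has $1$ at $\varphi_t^\circ$, and row $\chi_t$ of $M$ is zero.

All other entries of $P$ and $Q$ are zero. Any other entry of $M$ is zero if the corresponding entry of $PQ$ vanishes identically. Otherwise it ranges in $[0,\kappa]$, where the integer $\kappa$ bounds all possible entries of $PQ$.

Read $Q_{s^\circ,[s]}$ as the value of $s$. Then the free entries of row $\rho$ can be chosen so that $M=PQ$ holds in that row if and only if constraint $\rho$ holds. In row $\chi_t$, the equality $M=PQ$ means $\varphi_t=0$.

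Now take five copies of this matrix. The copies share the rows $\chi_t$ and are otherwise placed block diagonally. Each row and column inherits a time from its variable or constraint. An entry can be non-zero only if its two times differ by at most one.

Keep the variables of times $0,\dots,L$, and the constraints and rows $\chi_t$ of times $1,\dots,L$. Let $N_0$ be the number of anchors per time, over all copies. Let $\nu_L$ be the least non-negative rank over all choices of the free entries. We claim that
$$\alpha L-1\le\nu_L-N_0(L+1)\le\alpha L+1. \tag{12}$$

For the upper bound, fill in every copy according to a path of cost $c(L)$, with $\varphi_t=0$ at the steps in $\Gamma_0$. Use one term per anchor, and give row $\chi_t$ its own term whenever $\varphi_t\ne0$.

**Step 3: The lower bound in (12).** Fix the free entries and a decomposition into terms. For each anchor $a$, choose a term $X^a$ that is non-zero at $(a,a)$. Because of the zeros of $I$, the term $X^a$ vanishes on the row and column of every other anchor. In particular, these terms are distinct. Call the remaining terms *extra*.

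The rows $\chi_t$ have disjoint supports. Thus an extra term is either supported in a single row $\chi_t$, or it meets an unshared row and has all its columns in the copy of that row. Let $S$ be the number of extra terms of the first kind. Choose a copy with the least number $E$ of extra terms of the second kind. There are at least $S+5E$ extra terms in all.

The rows and columns of each of these $E$ terms have times in some interval $[t',t'+2]$. For each term, discard the times $t',\dots,t'+3$. At least $L-4E$ times in $[1,L]$ remain, and they form at most $E+1$ runs of consecutive times.

Let $t$ be a remaining time, so that none of the $E$ terms meets a row or column of time $t-1$ or $t$. Let $\rho$ be a constraint of time $t$ in the chosen copy. Row $\rho$ is met only by terms $X^a$ with $P_{\rho,a}>0$, and such an anchor has time $t-1$ or $t$. For any column $\gamma$ of $Q$, the term $X^a$ is the only one that can contribute to the entries $(\rho,a)$, $(a,a)$, and $(a,\gamma)$. Since it has rank one,
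$$X^a_{\rho,\gamma}=P_{\rho,a}Q_{a,\gamma}.$$
So $M=PQ$ holds in row $\rho$, and the constraint is satisfied. If no extra term is supported in row $\chi_t$, the same argument with $a=\varphi_t^\circ$ gives $\varphi_t=X^a_{\chi_t,[\varphi_t]}=0$.

Each run therefore defines a path, and the costs of these paths sum to at most $S$. By the hypothesis on $c(k)$,
$$S\ge\alpha(L-4E)-(E+1)\ge\alpha L-5E-1 .$$
Hence $S+5E\ge\alpha L-1$, which proves (12).

**Step 4: Removing the intervals.** Apply Lemma 3 to each free entry in turn. Give the new rows and columns the time of the row containing that entry. If there are $N_1$ free entries per time, the resulting integer matrix has non-negative rank
$$(N_0+4N_1+\alpha)L+O(1).$$
Carried out for all $t\in\mathbb Z$, the construction gives a block tridiagonal Toeplitz matrix. Delaying its rows by one step turns it into the convolution matrix of some $G_0+G_1z+G_2z^2$. The finite matrix above differs from the corresponding $\mathsf T_L$ by a bounded number of rows and columns, each of which changes the non-negative rank by at most one. So $\mu=N+\alpha$ with $N=N_0+4N_1$. A delay line realizes $G$ with non-negative integer matrices. ∎

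### Proof of Corollary 2

(i) We use the multipliers $2$ and $2/3$ from Kari's aperiodic tiles [17]. Let
$$\Gamma_0=\{(x,2x):\tfrac13\le x\le\tfrac12\},\qquad \Gamma=\Gamma_0\cup\{(x,\tfrac23x):\tfrac12\le x\le1\}.$$
Every point of $[1/3,1]$ has a successor in that interval. A path of length $k$ and cost $c$ satisfies $x_k/x_0=2^k3^{-c}\in[1/3,3]$. Hence $|c-k\log_32|\le1$, and Theorem 3 applies. The number $\log_32$ is transcendental by the Gelfond–Schneider theorem.

(ii) Hooper [18] proved that it is undecidable whether a Turing machine has a configuration, with arbitrary tape contents, from which it never halts. By compactness, such a configuration exists exactly when the machine has arbitrarily long computations. We may assume that the machine has at least one instruction and has symbols $0,\dots,p-1$, with $p\ge2$.

We encode the machine in the usual piecewise affine way (cf. [19]). The maps $\psi_a(x)=(2a+x)/(2p-1)$ send $[0,1]$ to disjoint intervals. Encode a half-tape $a_0a_1\cdots$ by $\lim_k\psi_{a_0}\circ\dots\circ\psi_{a_k}(0)$, and encode the control states by distinct rationals in $[0,1]$. Once the state and the leading symbols of both half-tapes are fixed, a machine step is an affine map on a rational box in $[0,1]^3$. Let $\Gamma_0$ be the union of the graphs of these maps.

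Every computation gives a path in $\Gamma_0$. Conversely, decode any $x\in[0,1]$ by inverting the maps $\psi_a$ as long as possible and then padding with zeros. Applying $\psi_a$ prefixes $a$ to the decoded word, so every path in $\Gamma_0$ decodes to a computation of the same length.

Let $\Gamma=[0,1]^3\times[0,1]^3$. If computations are arbitrarily long, then $c(k)=0$ and the input rate is $N$. If the longest computation has $J\ge1$ steps, then $c(k)=\lfloor k/(J+1)\rfloor$ and the input rate is $N+1/(J+1)$, which is not an integer. A test for integrality would therefore decide Hooper's problem. ∎
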